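# A Devroye–Lugosi theorem without data splitting, with constants sharp for total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two arbitrary density estimates are computed from one sample, and the same sample must serve to select one of them or to combine them. For errors measured by a metric power of a $\phi$-divergence, Berlinet and Vajda obtained an inequality with the constant 3 and a random remainder that need not tend to zero. For every such criterion we prove an inequality with a deterministic remainder that can be made to vanish. Suppose that one of the estimates has error at most a small number $r$ with sufficiently high probability. Then, with high probability and up to the remainder, a combination has error at most $(2+\eta)r$ and a selection at most $(5+\eta)r$, unless the two estimates are nearly singular. No stability, complexity or boundedness of the estimates is assumed. For the Hellinger and total variation distances the remainder is of order $n^{-1/2}$. For total variation, the probability that the good estimate has error above $r$ must be exponentially small in $1/r$. For that distance we also show that neither 2 nor 5 can be lowered in an inequality valid at all confidence levels. Thus the Devroye–Lugosi constant 3, optimal for fixed candidates, becomes 5. The rules are not computationally efficient.

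**AMS subject classification:** 62G05, 62G07.

**Key Words:** Selection of density estimates, Metric divergences, Data splitting, Optimal constants.

## 1 Introduction and basic concepts

Let $X_1,\dots,X_n$ be independent observations from a probability measure $\mu$ with density $f$ on $\mathbb R^d$, and let $\mu_n$ be their empirical measure. Two estimates

$$f_n^{(j)}=f_n^{(j)}(\cdot\,;X_1,\dots,X_n),\qquad j\in\{1,2\},$$

are given as known Borel maps from $(\mathbb R^d)^n$ into the set of probability densities in $L_1$. Errors are measured by a metric $D=D_\phi^\pi$, where $\pi>0$ and $D_\phi$ is a $\phi$-divergence scaled to have maximum 1. We write $f_n^{(0)}$ for the estimate closer to $f$, and put

$$\Delta_n=D\big(f_n^{(1)},f_n^{(2)}\big).$$

A *selection* returns one of the two estimates. A *combination* may return any density.

Extending Theorem 6.1 of Devroye and Lugosi (2001), Berlinet and Vajda (2008, Theorem 2) gave a selection $\tilde f_n$ with

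$$D(\tilde f_n,f)\le 3D(f_n^{(0)},f)+2D(\mu,\mu_n|\mathcal S_n). \tag{1}$$

Here the last divergence is restricted to a $\sigma$-algebra $\mathcal S_n$ that preserves $\Delta_n$. The inequality yields a rate of convergence only if its last term is small. The following example shows that this can fail, and that no rule which keeps (1) can repair the failure.

**Example 1.** Let $f=f_n^{(1)}$ be uniform on $[0,1]$. Cut $[0,1]$ into $2n$ equal cells. Let $W$ be the union of $n$ cells, namely the occupied ones and as many of the leftmost empty ones as needed. Let $f_n^{(2)}$ be uniform on $W$.

The algebra $\mathcal S_n$ generated by $W$ preserves $\Delta_n$, and $\mu_n(W)=1$. If the true density were uniform on this same set $W$, the right side of (1) would vanish. There are only finitely many possible sets $W$. Hence any rule satisfying (1) almost surely for every true density returns $f_n^{(2)}$ almost surely. Its error is a positive constant, although $f_n^{(1)}$ is exact.

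We therefore compare the error with a quantile of the error of the better estimate. Suppose that, for an unknown $i\in\{1,2\}$ and an unknown small $r$,

$$P_f\big\{D(f_n^{(i)},f)>r\big\}\le\delta. \tag{2}$$

Nothing is assumed about the other estimate. Fix $\eta>0$, $\varepsilon>0$ and $\theta<1$. We construct a combination $\hat f_n$ and a selection $f_n^*$ with the following property when $\delta$ is small enough. With probability at least $1-\varepsilon$, either $\Delta_n>\theta$ or

$$D(\hat f_n,f)\le(2+\eta)r+R_n\qquad\text{and}\qquad D(f_n^*,f)\le(5+\eta)r+2R_n, \tag{3}$$

where $R_n$ is deterministic. Theorem 1 proves this for all metric criteria.

For the Hellinger and total variation distances, $R_n=C\sqrt{\ln(1/\varepsilon)/n}$. It suffices to have $\delta=(\varepsilon/\ln n)^C$ for the former and $\delta=(\varepsilon/\ln n)^{C/r}$ for the latter. The alternative $\Delta_n>\theta$ cannot be omitted, but one additional observation removes it at a small cost in probability.

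Theorem 2 shows that, for total variation, both constants in (3) are optimal. This holds already for $\delta=0$ and $\varepsilon=n^{-4}$.

For fixed candidates, or candidates computed from an independent sample, the optimal total variation constants are 3 for selection and 2 for combination. This is due to Bousquet, Kane and Moran (2019), with the lower bound 2 going back to Chan et al. (2014). Kale, Shaeiri and Talwar (2026) attain the constant 2 with the optimal sample size. By our results, reusing the sample leaves the constant 2 unchanged and raises the constant 3 to 5.

The hold-out methods of Devroye and Lugosi (2001) and Birgé (2006) compete with estimates computed from a part of the data. Their bounds do not involve the error of an arbitrary estimate at the full sample size. Baraud (2011) selects among estimates computed from the same data in Hellinger distance, and pays for the dimension of models that contain or approximate them. No such term occurs in (3). Luo and Barber (2024) prove that comparing algorithms through black-box calls is hard. Our rules use complete knowledge of the two maps, and they do not claim to identify the better one.

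Section 2 collects the properties of the criteria. Section 3 gives the rules and the upper bounds. Section 4 gives the lower bounds.

## 2 Metric divergence criteria and tests

Let $D_\phi(g,g')=\int g'\phi(g/g')$, where $\phi\ge0$ is convex, vanishes at 1 and is strictly convex there. Assume that $D=D_\phi^\pi$ is a metric. As in Section 2 of Berlinet and Vajda (2008), we may take $\phi(x)=x\phi(1/x)$, and $\phi(0)$ is finite. We normalize by $\phi(0)=1/2$. Put

$$V(g,g')=\int|g-g'|,\qquad A(g,g')=\int\sqrt{gg'},\qquad B(g,g')=-\ln A(g,g').$$

We use the following four properties. For the standard facts behind the first three, see Liese and Vajda (1987).

**(i)** *Comparison with total variation.* We have $D_\phi\le V/2\le1$. Also $D_\phi(g,g')$ is at least the divergence restricted to the partition generated by $\{g>g'\}$. This two-point divergence is continuous in the two probabilities, vanishes only when they agree, and equals 1 at the pair $(1,0)$. Consequently, uniformly in the densities, $D\to0$ implies $V\to0$, and $V\to2$ implies $D\to1$.

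**(ii)** *Convexity.* Balls of the metric $D$ are convex, because $D_\phi$ is convex in each argument.

**(iii)** *Comparison with the affinity.* By (i) and the inequalities $1-V/2\le A\le(1-V^2/4)^{1/2}$, there are functions $L,U:(0,1)\to(0,\infty)$ such that

$$D\ge s\ \Rightarrow\ B\ge L(s),\qquad\quad D\le s\ \Rightarrow\ B\le U(s). \tag{4}$$

For total variation, $D=V/2$, we take $L(s)=s^2/2$ and $U(s)=-\ln(1-s)$.

We call $D$ *quadratic* if $a_1(1-A)\le D_\phi\le a_2(1-A)$ for some positive constants $a_1,a_2$. This holds when $\phi''(1)$ exists and is positive, since $\phi(x)/(\sqrt x-1)^2$ then extends to a positive continuous function on $[0,\infty]$. The Hellinger, Le Cam and Jensen–Shannon distances are quadratic, with $\pi=1/2$. More generally, so are all the criteria $\mathcal D_\alpha$ with $\alpha\ne0$ considered by Berlinet and Vajda.

For a quadratic criterion we take $L(s)=s^{1/\pi}/a_2$. Since $B\le(1-A)/A$, we can also take $U(s)$ to be at most a constant times $s^{1/\pi}$ on each interval $(0,s']$ with $s'<1$.

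**(iv)** *Tests between convex hulls* (Le Cam 1986, Section 16.4). Fix a countable set $\mathcal Q$ of densities that is $L_1$-dense in the set of all densities. Let $K,K'\subset\mathcal Q$ be nonempty sets whose convex hulls are at $D$-distance at least $\sigma$. There is a test based on $t$ observations that rejects exactly one of $K,K'$ and has the following property. Under each member of either set, it rejects that set with probability at most

$$2e^{-tL(\sigma)}. \tag{5}$$

The Appendix recalls the proof and shows that the test can be chosen measurably in $(K,K')$.

## 3 Cluster selection rule

We shall attach to each estimate a collection of clusters of densities, determined by the first $n-t$ observations. Only a bounded number of these clusters can lie near $f$. The last $t$ observations can therefore test the clusters, even though they were used to compute the estimates.

Choose integers $q\ge16$ and $\kappa\ge1$, a number $\theta\in[1/2,1)$, and numbers $\varepsilon_0,\dots,\varepsilon_{\kappa-1}\in(0,1/2]$. Put

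$$s_k=2^{-k}\,\frac{1-\theta}{6},\qquad \theta_0=\theta,\qquad \theta_k=s_k\quad(k\ge1).$$

For each *level* $k\in\{0,\dots,\kappa-1\}$ define

$$\sigma_k=\frac{s_k}{q^2},\quad u_k=U(\theta_k+5s_k),\quad t_k=\left\lceil\frac{2u_k+\ln(4q^2/\varepsilon_k)}{L(\sigma_k)}\right\rceil,\quad \gamma_k=\frac14e^{-8t_ku_k}. \tag{6}$$

Note that $6s_k\le\theta_k+5s_k<1$. We assume that $t_k\le n$ at every level. When the level is fixed, we omit the subscript from $s,\sigma,u,t,\gamma$.

Let $\rho\ge0$. A density $g\in\mathcal Q$ is called *$(j,\rho)$-reproducible* at this level if

$$P\Big\{D\big(f_n^{(j)}(\cdot\,;X_1,\dots,X_{n-t},Y_1,\dots,Y_t),\,g\big)>\rho\ \Big|\ X_1,\dots,X_{n-t}\Big\}\le\gamma, \tag{7}$$

where $Y_1,\dots,Y_t$ are drawn independently from $g$. This property depends on the data only through $X_1,\dots,X_{n-t}$, and it persists when $\rho$ increases. The use of synthetic observations is related in spirit to the sample amplification of Axelrod et al. (2020).

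**Lemma 1.** *Fix a level and $j\in\{1,2\}$.*

*(a) Let $g$ be $(j,\rho)$-reproducible and let $g'$ be $(j,\rho')$-reproducible. If $D(g,g')>\rho+\rho'$, then $B(g,g')\ge4u$ and $D(g,g')>6s$.*

*(b) For $\rho\le s$, the relation $D(g,g')\le2\rho$ is an equivalence on the $(j,\rho)$-reproducible densities. Its classes are called $(j,\rho)$-clusters.*

*(c) For any density $f$ and any $\rho\le s$, at most $1+e^{2u}$ of these clusters contain a density $g$ with $B(g,f)\le u$.*

**Proof.** (a) Let $E$ be the set of $(y_1,\dots,y_t)$ for which the estimate in (7) is within $\rho$ of $g$. On $E$ this estimate is farther than $\rho'$ from $g'$. Thus $E^c$ has probability at most $\gamma$ under $g$, and $E$ has probability at most $\gamma$ under $g'$. The Cauchy–Schwarz inequality, applied on $E$ and on $E^c$, gives

$$A(g,g')^t\le2\sqrt\gamma=e^{-4tu}.$$

Hence $B(g,g')\ge4u>u$. By (4), $D(g,g')>\theta_k+5s\ge6s$.

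(b) Two successive steps of length at most $2\rho$ cover a distance of at most $4\rho\le6s$. By (a), this distance is then at most $2\rho$.

(c) This is the argument behind the bound of Johnson (1962) in coding theory. Take such densities $g_1,\dots,g_N$ from distinct clusters. Their pairwise affinities are at most $e^{-4u}$ by (a). Therefore

$$Ne^{-u}\le\int\sqrt f\,\sum_l\sqrt{g_l}\le\big(N+N(N-1)e^{-4u}\big)^{1/2}.$$

This gives $N\le(1-e^{-4u})/(e^{-2u}-e^{-4u})=1+e^{2u}$. ∎

For $\rho\le s$, let $K_j(\rho)$ be the $(j,\rho)$-cluster that has a member within $\rho$ of the actual estimate $f_n^{(j)}$. There is at most one such cluster, by the triangle inequality. If there is none, put $K_j(\rho)=\emptyset$. By (ii),

$$D(c,f_n^{(j)})\le3\rho\qquad\text{for all }c\in\operatorname{conv}K_j(\rho). \tag{8}$$

**The rule.** If $\Delta_n\le\theta_\kappa$ or $\Delta_n>\theta$, put $\hat f_n=f_n^{(1)}$. Otherwise use the level $k$ for which $\theta_{k+1}<\Delta_n\le\theta_k$. Start from $\rho_1=\rho_2=s/q$, and repeatedly perform the first applicable step in the following list.

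1. If some $\rho_j>s$, stop and put $\hat f_n=f_n^{(3-j)}$.
2. If some $K_j(\rho_j)$ is empty, add $\sigma$ to $\rho_j$ for the smallest such $j$.
3. If the convex hulls of $K_1(\rho_1)$ and $K_2(\rho_2)$ are at distance at least $\sigma$, apply the test (iv) to $X_{n-t+1},\dots,X_n$. Add $\sigma$ to the radius of the rejected cluster.
4. Otherwise choose $c_j\in\operatorname{conv}K_j(\rho_j)$ with $D(c_1,c_2)<\sigma$, and stop. If some $\rho_j$ still equals $s/q$, put $\hat f_n=f_n^{(j)}$. If neither does, put $\hat f_n=c_1$.

The procedure stops after at most $2q^2$ steps. In step 4, inequality (8) gives

$$s/2<\Delta_n\le3\rho_1+3\rho_2+\sigma. \tag{9}$$

Since $q\ge16$, the two radii cannot both equal $s/q$, so this step is unambiguous.

The selection $f_n^*$ is the estimate nearer to $\hat f_n$, with ties resolved in favour of $f_n^{(1)}$.

Raising lower bounds on the errors one at a time is modelled on the adaptive algorithm of Bousquet, Kane and Moran (2019). The final passage to a nearest estimate also occurs in Baraud (2011).

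**Theorem 1.** *Let $D$ be any metric divergence criterion, and let $0\le r<s_0$. Suppose that, for some $i\in\{1,2\}$,*

$$P_f\big\{D(f_n^{(i)},f)>r\big\}<\varepsilon_k\gamma_k\qquad\text{for all }k<\kappa\text{ with }3s_k>r. \tag{10}$$

*Put $b=\max\{(2+38/q)r,\ r+s_\kappa\}$. With probability at least $1-3\sum_k\varepsilon_k$, we have $D(f_n^{(i)},f)\le r$, and either $\Delta_n>\theta$ or*

$$D(\hat f_n,f)\le b\qquad\text{and}\qquad D(f_n^*,f)\le D(f_n^{(0)},f)+2b\le r+2b. \tag{11}$$

**Proof.** Write $j=3-i$, and let $\delta$ denote the probability in (10). Level 0 is covered by (10), so $\delta<\varepsilon_0/4$. We first assume that $f\in\mathcal Q$.

*The good event.* At a level with $s\ge r$, let $\bar\rho$ be the smallest element of the grid $\{q\sigma,(q+1)\sigma,\dots,q^2\sigma\}$ that is at least $r$. Consider the following three conditions.

- **(G1)** $D(f_n^{(i)},f)\le r$.
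- **(G2)** At every level with $3s>r$, the density $f$ is $(i,r)$-reproducible.
- **(G3)** At every level with $s\ge r$ at which $f$ belongs to an $(i,\bar\rho)$-cluster $K$, the test (iv) does not reject $K$ against any *competitor*. A competitor is a $(j,\rho)$-cluster, with $\rho$ in the grid, that contains some $g$ with $B(g,f)\le u$ and whose convex hull is at distance at least $\sigma$ from that of $K$.

Condition (G1) fails with probability $\delta$.

For $g=f$, the conditional probability in (7) with index $i$ and radius $r$ has expectation $\delta$. By Markov's inequality, (G2) fails at level $k$ with probability at most $\delta/\gamma_k<\varepsilon_k$.

Given $X_1,\dots,X_{n-t}$, the cluster $K$ and all its competitors are fixed. By Lemma 1(c), there are at most $2q^2e^{2u}$ competitors. The last $t$ observations are independent with density $f\in K$. By (5) and (6), condition (G3) fails at level $k$ with probability at most

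$$4q^2e^{2u}e^{-tL(\sigma)}\le\varepsilon_k.$$

All three conditions therefore hold outside an event of probability $\varepsilon_0/4+2\sum_k\varepsilon_k$.

Assume now that they hold and that $\Delta_n\le\theta$. If $\Delta_n\le\theta_\kappa$, the error of $\hat f_n$ is at most $r+s_\kappa$. Otherwise consider the level used by the rule.

*The radius $\rho_i$ is raised only from values smaller than $r$.* This is clear if $r>s$. If $r\le s$, it suffices to show that $\rho_i$ is never raised from $\bar\rho$.

By (G1) and (G2), we have $f\in K_i(\bar\rho)$. So step 2 does not raise $\rho_i$. In step 3, the cluster $K_j(\rho_j)$ contains some $g$ within $s$ of $f_n^{(j)}$. Then

$$D(g,f)\le s+\Delta_n+r\le\theta_k+2s,$$

and hence $B(g,f)\le u$. Thus $K_j(\rho_j)$ is a competitor, and (G3) shows that step 3 does not raise $\rho_i$ either.

*Stopping in step 1.* If the output is $f_n^{(i)}$, its error is at most $r$. Otherwise $\rho_i$ was raised from $s$, so $s<r$. Since $r<s_0$, this forces $k\ge1$. Hence $\Delta_n\le s<r$, and the error is at most $2r$.

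*Stopping in step 4.* If $\rho_i=s/q$, the output is $f_n^{(i)}$. Otherwise $\rho_i$ has been raised, so

$$q\sigma\le\rho_i-\sigma<r. \tag{12}$$

Let $g\in K_i(\rho_i)$. By (8) and (G1), $D(g,f)\le3s+r$. If $r\ge3s$, this is at most $2r$. If $r<3s$, it is at most $6s$, and (G2) together with Lemma 1(a) gives

$$D(g,f)\le\rho_i+r\le2r+\sigma.$$

By convexity, $D(c_i,f)\le2r+\sigma$ in both cases. Hence both $c_1$ and $c_2$ lie within $2r+2\sigma\le(2+2/q)r$ of $f$.

It remains to treat the output $f_n^{(j)}$, which occurs when $\rho_j=s/q$. By (9) and (12),

$$s/2<3r+3s/q+4s/q^2\le3r+s/4,$$

so $s<12r$. By (8), the error is at most

$$(2+2/q)r+3s/q\le(2+38/q)r.$$

We have proved, for $f\in\mathcal Q$, that

$$P_f\big\{\Delta_n\le\theta,\ D(\hat f_n,f)>b\big\}\le\varepsilon_0/4+2\sum_k\varepsilon_k. \tag{13}$$

*Arbitrary $f$.* Take $g_l\in\mathcal Q$ with $V(g_l,f)\to0$, and put $r_l=r+D(g_l,f)$. The probabilities of any event under $g_l$ and under $f$ differ by at most $nV(g_l,f)/2$. Hence, for large $l$, we have $r_l<s_0$ and the strict inequalities (10) hold for the pair $(g_l,r_l)$.

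The rule depends on neither $f$ nor $r$. Apply (13) to $(g_l,r_l)$ and let $l\to\infty$. This gives (13) for $f$ with $b+\xi$ in place of $b$, for every $\xi>0$, and therefore with $b$ itself. Adding the probability $\delta<\varepsilon_0/4$ that (G1) fails, we stay below $3\sum_k\varepsilon_k$.

Finally, the definition of $f_n^*$ gives

$$D(f_n^*,f)\le D(f_n^{(0)},\hat f_n)+D(\hat f_n,f)\le D(f_n^{(0)},f)+2D(\hat f_n,f).$$

This completes the proof. ∎

The numbers in (6) do not depend on $n$. For every criterion, therefore, $s_\kappa$ can be made arbitrarily small once $n$ is large. The next corollary gives the rates in the two main cases.

**Corollary 1.** *Let $D$ be quadratic and put $\beta=\pi$, or let $D=V/2$ and put $\beta=1/2$. For $\eta\in(0,1]$ and $\theta\in[1/2,1)$ there is a constant $C=C(D,\eta,\theta)$ with the following property.*

*For every $n\ge3$ and $\varepsilon\in(0,1/2]$ there are rules $\hat f_n$ and $f_n^*$, not depending on $f$, $i$ or $r$, such that the following holds. Suppose that $0<r<(1-\theta)/6$ and that (2) holds with*

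$$\delta=\begin{cases}(\varepsilon/\ln n)^{C}&\text{if $D$ is quadratic,}\\ (\varepsilon/\ln n)^{C/r}&\text{if }D=V/2.\end{cases} \tag{14}$$

*Then, with probability at least $1-\varepsilon$, either $\Delta_n>\theta$ or (3) holds with*

$$R_n=C\left(\frac{\ln(1/\varepsilon)}{n}\right)^{\beta}.$$

**Proof.** The constants below depend only on $D$, $\eta$ and $\theta$. Take $q=\lceil76/\eta\rceil$ and

$$\varepsilon_k=\frac{\varepsilon}{6(\kappa-k)^2},$$

so that $3\sum_k\varepsilon_k\le\varepsilon$. By (iii), $L(\sigma_k)\ge2^{-k/\beta}/C_1$ and $u_k\le C_12^{-k/\pi}$. Hence

$$t_k\le C_2\,2^{k/\beta}\ln(1/\varepsilon_k)\le C_3\,2^{\kappa/\beta}\ln(1/\varepsilon),$$

where we may take $C_3\ge2$.

Let $\kappa$ be the largest integer for which the last expression is at most $n$. If $\kappa<1$, then $R_n\ge1$ for large $C$, and there is nothing to prove. Otherwise $s_\kappa\le R_n$ for large $C$. Also $\kappa\le C_4\ln n$, so $\varepsilon_k\ge(\varepsilon/\ln n)^{C_5}$.

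Furthermore,

$$t_ku_k\le C_6\,2^{k(1/\beta-1/\pi)}\ln(1/\varepsilon_k).$$

For a quadratic criterion the power of 2 equals 1. For total variation it equals $2^k$, which is less than $1/r$ whenever $3s_k>r$. Thus (14) implies (10) for large $C$. Since $b\le(2+\eta/2)r+s_\kappa$, the result follows from Theorem 1. ∎

**Example 2.** Let $D=V/2$. Let $f_n^{(1)}$ be a kernel estimate with a nonnegative kernel and a nonrandom bandwidth, and let $f_n^{(2)}$ be arbitrary. Changing one observation changes $D(f_n^{(1)},f)$ by at most $1/n$. By the inequality of McDiarmid (1989), this error exceeds its mean by more than $x$ with probability at most $e^{-2nx^2}$. So (2) and (14) hold with

$$r=E\,D(f_n^{(1)},f)+\left(\frac{C\ln(\varepsilon^{-1}\ln n)}{2n}\right)^{1/3}.$$

Corollary 1 applies as soon as this number is below $(1-\theta)/6$, however badly $f_n^{(2)}$ overfits.

The next corollary deals with nearly singular estimates. Put

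$$v(r)=\sup\{V(g,g')/2:\ D(g,g')\le r\}.$$

By (i), $v(r)\to0$ as $r\to0$.

**Corollary 2.** *Suppose that one further observation $X_{n+1}$ is available. When $\Delta_n>\theta$, let both rules return $f_n^{(1)}$ if $X_{n+1}$ lies in the Scheffé set $A_n=\{f_n^{(1)}>f_n^{(2)}\}$, and $f_n^{(2)}$ otherwise. Then, under the assumptions of Theorem 1, the inequalities (11) hold with probability at least*

$$1-3\sum_k\varepsilon_k-(1-\theta^{1/\pi})-v(r).$$

**Proof.** If $\Delta_n>\theta$, then (i) gives $\int_{A_n}(f_n^{(1)}-f_n^{(2)})>\theta^{1/\pi}$. Hence both $\int_{A_n^c}f_n^{(1)}$ and $\int_{A_n}f_n^{(2)}$ are below $1-\theta^{1/\pi}$. Given (G1), the rules therefore fail to return $f_n^{(i)}$ with conditional probability at most $1-\theta^{1/\pi}+v(r)$. ∎

Consider in particular a quadratic criterion, and suppose that (2) holds with $r=r_n$ and $\delta=\delta_n$, both of order $O(n^{-a})$ for some $a>0$. Fix any sequence $w_n\to\infty$. Let $\eta$, $\varepsilon$ and $1-\theta$ tend to zero sufficiently slowly. With $n+1$ observations we then obtain

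$$D(\hat f_n,f)\le(2+o(1))r_n+w_nn^{-\pi},\qquad D(f_n^*,f)\le(5+o(1))r_n+w_nn^{-\pi}$$

with probability tending to 1. No condition on the last term of (1) is needed.

The constant 5 also survives for more than two estimates.

**Corollary 3.** *Let $f_n^{(1)},\dots,f_n^{(M)}$ be given, and let $\hat f_n^{(jl)}=\hat f_n^{(lj)}$ be the combination of the pair $\{j,l\}$. Select an index $j$ minimizing $\max_{l\ne j}D(f_n^{(j)},\hat f_n^{(jl)})$. Suppose that $r<s_0$ and that (10) holds for some $i$. With probability at least $1-3(M-1)\sum_k\varepsilon_k$, either $D(f_n^{(i)},f_n^{(l)})>\theta$ for some $l$, or the selected estimate has error at most $r+2b$.*

**Proof.** Apply Theorem 1 to the $M-1$ pairs containing $i$, and suppose that the first alternative does not occur. The maximum associated with $i$ is then at most $r+b$. If $j\ne i$ is selected, $f_n^{(j)}$ lies within $r+b$ of $\hat f_n^{(ji)}$, which lies within $b$ of $f$. ∎

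## 4 Optimality of the constants

The constructions in this section use finite sample spaces. They are transferred to $\mathbb R^d$ by replacing the points with disjoint unit cubes.

The next theorem builds on the hidden perturbations used by Chan et al. (2014) and by Bousquet, Kane and Moran (2019). Here the perturbations are tuned to become decodable at exactly the sample size $n$. Each estimate can then spend its permitted error on moving away from the other family.

**Theorem 2.** *Let $D=V/2$. Let $h\ge4$ be an integer, let $r=1/(2h)$, and let $n$ be a multiple of $2h$. There are finite families of densities $\mathcal F_1,\mathcal F_2$ and estimates $f_n^{(1)},f_n^{(2)}$ with the following properties.*

*(a) We always have $\Delta_n\le6r$. Under every $f\in\mathcal F_j$, we have $D(f_n^{(j)},f)\le r$ almost surely.*

*(b) Let $\hat f$ be any combination and $f^*$ any selection. They may be randomized and may use $m\ge0$ further observations. Then both*

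$$\max_{f\in\mathcal F_1\cup\mathcal F_2}P_f\big\{D(\hat f,f)\ge2r(1-1/h)\big\}\qquad\text{and}\qquad\max_{f\in\mathcal F_1\cup\mathcal F_2}P_f\big\{D(f^*,f)\ge5r(1-1/h)\big\}$$

*are at least $2^{-10}(1-4r)^m(n+1)^{-3}$.*

**Proof.** Write $n=2h\ell$, and put

$$\xi=h^{-\ell},\qquad \xi'=(1-1/h)^{\ell(h-1)},\qquad N=1/\xi,\qquad N'=\lceil1/\xi'\rceil.$$

Both $\xi$ and $\xi'$ are at most $1/2$.

*The families.* Take disjoint copies $S_1,S_2$ of $\{1,\dots,h\}^N$, disjoint copies $H_1,H_2$ of $\{1,\dots,h\}^{N'}$, and one extra point. Let $p$ be the probability measure that is uniform on each of the four sets, with

$$p(S_j)=r,\qquad p(H_j)=\tfrac12-r=(h-1)r.$$

The family $\mathcal F_j$ is indexed by the pairs $\omega\le N$, $\omega'\le N'$. The density of the corresponding member with respect to $p$ is

$$\begin{cases}h\,\boldsymbol I(x_\omega=1)&\text{on }S_j,\\[2pt] \dfrac h{h-1}\,\boldsymbol I(x_{\omega'}\ne1)&\text{on }H_j,\\[4pt] 1&\text{on }S_{3-j}\cup H_{3-j}.\end{cases}$$

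Let $z_j$ be the density equal to 0 on $S_j$, to $h/(h-1)$ on $H_j$, and to 1 on the other two sets. It integrates to 1. It exceeds a member of $\mathcal F_j$ only where that member vanishes in $H_j$. Consequently,

$$D(z_j,f)=r\qquad\text{for all }f\in\mathcal F_j.$$

For $f\in\mathcal F_1$ and $g\in\mathcal F_2$, each of the four sets contributes $r(1-1/h)$ to $\int(f-g)_+\,dp$. Hence

$$D(f,g)=4r(1-1/h). \tag{15}$$

For $g\in\mathcal F_j$, define $g'$ by multiplying $g$ on $H_{3-j}$ by $1-1/(h-1)$, and placing the removed mass $r$ on the extra point. Then $D(g',g)=r$. A member $f$ of the other family exceeds $g$ on a fraction $1-1/h$ of $H_{3-j}$ and vanishes on the rest of that set. Therefore

$$D(f,g')=5r(1-1/h). \tag{16}$$

*The estimates.* If exactly one $g\in\mathcal F_j$ is positive at all $n$ observations, put $f_n^{(j)}=g'$. Otherwise put $f_n^{(j)}=z_j$.

The true density is almost surely positive at all the observations. So $f_n^{(j)}$ has error exactly $r$ under every member of $\mathcal F_j$. Each estimate is always within $r$ of some member of its family, so (15) gives $\Delta_n\le6r$. This proves (a).

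*The ambiguous samples.* Let $E$ be the set of samples with the following two properties.

- Each $S_j$ contains exactly $\ell$ observations, and each $H_j$ contains exactly $\ell(h-1)$.
- Each family has exactly one member that is positive at all the observations.

Under $p^n$, the prescribed counts equal their expectations and form the most probable count vector. There are at most $(n+1)^3$ count vectors, so this one has probability at least $(n+1)^{-3}$.

Condition on these counts. The indices $\omega$ are compatible with the observations in $S_j$ independently, each with probability $\xi$. The same holds for the indices $\omega'$ in $H_j$, with probability $\xi'$. Exactly one $\omega'$ is compatible with probability

$$N'\xi'(1-\xi')^{N'-1}\ge(1-\xi')^{1/\xi'}\ge1/4,$$

and the same bound holds for $\omega$. The four sets behave independently, so

$$p^n(E)\ge2^{-8}(n+1)^{-3}. \tag{17}$$

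*The lower bound.* For $x\in E$, let $f_x\in\mathcal F_1$ and $g_x\in\mathcal F_2$ be the two compatible members. Draw the true density uniformly from $\mathcal F_1$. The probability of drawing $f_x$ and then observing $x$ is

$$\frac{p^n(x)}{N\xi\,N'\xi'}\ge\frac12\,p^n(x).$$

The same holds for $\mathcal F_2$ and $g_x$. By (15), the laws of the $m$ further observations under $f_x$ and $g_x$ have a common part of mass at least $(1-4r)^m$.

By (15), every density is at distance at least $2r(1-1/h)$ from one of $f_x$ and $g_x$. By (16), selecting $f_n^{(2)}=g_x'$ gives the error $5r(1-1/h)$ under $f_x$, and selecting $f_n^{(1)}=f_x'$ gives the same error under $g_x$.

For either event in (b), the sum of its two average probabilities, over $\mathcal F_1$ and over $\mathcal F_2$, is therefore at least $\frac12(1-4r)^mp^n(E)$. One of the two averages is at least half of this sum. Together with (17), this proves (b). ∎

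Take $\theta=1/2$, a large fixed $h$, and $\varepsilon=n^{-4}$. The estimates of Theorem 2 satisfy (2) with $\delta=0$, and they always have $\Delta_n\le\theta$. Corollary 1 gives (3) with $R_n=O(\sqrt{\ln n/n})$.

Theorem 2 shows that no rule can achieve this with a constant below 2 for combination or below 5 for selection, whatever the remainder $R_n\to0$. This remains true if the rule knows $r$ and has any fixed number of further observations. For fixed candidates, by contrast, the Scheffé rule has the constant 3 at the same confidence level.

Two further examples explain the form of the assumptions. They apply to every metric criterion.

**Example 3.** The alternative $\Delta_n>\theta$ cannot be omitted from Theorem 1. We use the secret sharing scheme of Shamir (1979).

Let $N>2n^2$ be a prime. Let $\mathcal F_j$ consist of the uniform distributions on the graphs of the polynomials over $\mathbb Z_N$ of degree $n$ with leading coefficient $j$. Except with probability at most $n^2/N$, the observed abscissae are distinct. Each family then has exactly one member compatible with the data, and we take it as $f_n^{(j)}$. Thus (2) holds with $r=0$ and $\delta=n^2/N$.

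The two polynomials agree at exactly $n$ points, so $\Delta_n=(1-n/N)^\pi$. They are equally likely under the uniform prior on $\mathcal F_1\cup\mathcal F_2$. Hence, for some $f$, any given rule has error at least $\Delta_n/2$ with probability at least $1/4$, however large $N$ is.

**Example 4.** The probability $\delta$ must be polynomially smaller than $\varepsilon$.

For $\omega\in\{0,1\}^N$, let each observation display each coordinate of $\omega$ independently with probability $2^{-1/\pi}$, and a blank otherwise. Vectors differing in one coordinate give distributions at distance $1/2$. Let $f_n^{(1)}$ and $f_n^{(2)}$ be the distributions given by an odd and an even vector compatible with the data, whenever such vectors exist.

The number $Z$ of coordinates never displayed is binomial. For $\lambda\le1/2$ and $(1-2^{-1/\pi})^n\le\lambda/2$, we can choose $N$ so that $\lambda/2\le EZ\le\lambda$. The estimate with the correct parity is exact unless $Z\ge2$, which has probability at most $\lambda^2$.

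The event $Z=1$ has probability at least $\lambda/4$. On it, $\Delta_n=1/2$, and the two estimates are equally likely to be the truth under the uniform prior. For some $f$, any given rule therefore has error at least $1/4$ on this event with probability at least $\lambda/8$. Taking $\varepsilon=1/n$ and $\lambda=16/n$ shows that the exponent in (14) cannot be below 2.

**Remark.** We have not shown that the factor $\ln n$ in (14) is needed, nor the factor $1/r$ in the exponent for total variation. Theorem 2 concerns total variation and inequalities valid for polynomially small $\varepsilon$. Smaller constants may be possible for other criteria, or for a fixed $\varepsilon$.

## 5 Appendix

We prove property (iv) and check that the rule is measurable. Put $a=e^{-L(\sigma)}$. By (4), any member of $\operatorname{conv}K$ and any member of $\operatorname{conv}K'$ have affinity at most $a$.

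Suppose first that $K$ and $K'$ are finite. Let $G$ and $G'$ be mixtures of the $t$-fold product densities from $K$ and $K'$, respectively. Their conditional densities for the last coordinate, given the others, lie in the two convex hulls. Integrating out one coordinate at a time gives

$$\int\min(G,G')\le\int\sqrt{GG'}\le a^t.$$

By the minimax theorem, there is a function $\psi:(\mathbb R^d)^t\to[0,1]$ such that

$$E_g\psi\le a^t\quad(g\in K),\qquad\quad E_{g'}(1-\psi)\le a^t\quad(g'\in K'). \tag{18}$$

For countable $K$ and $K'$, impose (18) on the first $l$ members of each set, in a fixed enumeration of $\mathcal Q$. Let $\nu$ be the standard Gaussian measure on $(\mathbb R^d)^t$. The functions satisfying these constraints form a decreasing sequence of nonempty bounded closed convex subsets of $L_2(\nu)$. Let $\psi_l$ be the element of least norm in the $l$-th subset.

The norms of the $\psi_l$ increase to a finite limit. By the parallelogram law, $\psi_l$ converges in $L_2(\nu)$. The limit $\psi$ satisfies all of (18). Rejecting $K$ when $\psi>1/2$, and rejecting $K'$ otherwise, gives (5) by Markov's inequality.

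Identify subsets of $\mathcal Q$ with their indicator sequences. Each $\psi_l$ is a countably valued Borel function of $(K,K')$. Hence $\psi$ is a Borel map into the separable space $L_2(\nu)$, and it has a version that is jointly Borel in $(K,K')$ and the observations.

The events (7) are Borel by Fubini's theorem. Distances between convex hulls can be computed over mixtures with rational weights. In step 4 we take the first suitable pair of such mixtures in a fixed enumeration. With these conventions, $\hat f_n$ and $f_n^*$ are measurable.
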